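# Clustering with a fixed number of centres: a polynomial approximation scheme for every norm of finite cotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of placing $p$ centres in a compact convex set $S\subset\mathbb R^n$ so as to minimize the sum of the distances from $m$ points to their nearest centres is studied for an arbitrary norm. For fixed $p$, $\varepsilon$ and fixed cotype parameters of the norm, a randomized method finds a $(1+\varepsilon)$-approximate global solution with polynomially many operations, norm evaluations and convex one-centre subproblems. If $S$ is given by an oracle, finite cotype is also necessary: in the finite-dimensional subspaces of any other Banach space, two centres already require exponentially many oracle calls. For cotype $q$ and two centres, the worst-case exponent of $n$ in the number of calls is of order $\varepsilon^{-q}$, up to a factor $\log(1/\varepsilon)$. The main tool is a sharp inequality: the dual of an $n$-dimensional space with bounded cotype $q$ constant has type $q/(q-1)$ with constant $O((\log n)^{1/q})$.

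**Key words:** cluster analysis, global optimization, DC function, approximation scheme, cotype, oracle complexity.

## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, let $a_1,\dots,a_m\in\mathbb R^n$, and let $S\subset\mathbb R^n$ be a nonempty compact convex set. We consider the clustering problem

$$f(x_1,\dots,x_p)=\sum_{i=1}^m\min_{l=1,\dots,p}\|x_l-a_i\|\longrightarrow\min,\qquad x_1,\dots,x_p\in S, \tag{1}$$

and denote its optimal value by $f_*$. For $p=1$ it is the convex *Weber problem*. For $p\ge2$ the objective is a difference of convex functions, and it is the minimum of $p^m$ convex pieces:

$$f(x)=\min_{\pi}\sum_{i=1}^m\|x_{\pi(i)}-a_i\|,\qquad \pi:\{1,\dots,m\}\to\{1,\dots,p\}. \tag{2}$$

Demyanov, Bagirov and Rubinov (2002) found the complete codifferential of $f$ too large to use and replaced it by a truncated one. Their method finds inf-stationary points, whereas their stated aim is a global solution of (1). They judged the method effective when the number of clusters is small. They also observed that the computational effort depends on the norm, and they compared the 1-norm, the 2-norm and the max-norm. This suggests the question studied here. *For which norms can problem (1), with a fixed number of centres, be solved globally to any prescribed relative accuracy with polynomial effort?*

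Answers are known for particular distances, without the constraint $S$. Approximation schemes for the Euclidean norm were given by Bădoiu et al. (2002) and Kumar et al. (2010). Ostrovsky and Rabani (2002) treated the Hamming cube and related geometric cases. Ackermann et al. (2010) and Abbasi et al. (2023) found sufficient conditions, namely a sampling property and bounded algorithmic scatter dimension, which have to be verified for each distance. In the max-norm, approximation within any constant factor less than 2 is NP-hard for a fixed number of centres (Cohen-Addad et al., 2021).

We show that the answer is given by *cotype*. Suppose that the norm has cotype $q<\infty$ with a fixed constant. Then a randomized method solves (1) within the factor $1+\varepsilon$ by means of

$$(2n)^{O(\varepsilon^{-q}\ln(2p/\varepsilon))}$$

Weber problems, and the remaining work is polynomial for fixed $p$ and $\varepsilon$ (Theorem 4.1). No smoothness, uniform convexity or coordinate structure of the norm is assumed.

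When $S$ is accessible only through an oracle, the converse also holds. The finite-dimensional subspaces of a Banach space either admit such a polynomial scheme or require exponentially many calls, and nothing in between occurs (Theorem 5.1). In the same model the power $\varepsilon^{-q}$ cannot be lowered (Theorem 5.2).

The main difficulty is geometric. The method estimates a centre from $N$ sample points, all of which must come from one unknown cluster. The probability of this is exponentially small in $N$, so a polynomial method needs $N=O(\log n)$. The error of the estimate is governed by the first-order Fourier coefficients of a vector-valued function $F$ on $\{-1,1\}^N$. We prove that, in every $n$-dimensional space of cotype $q$,

$$\Big(\sum_{i=1}^N\|\widehat F(\{i\})\|^q\Big)^{1/q}\le K(\ln 2n)^{1/q}\,\big(\mathbb E\|F\|^2\big)^{1/2}, \tag{3}$$

where $K$ depends only on the cotype parameters (Theorem 3.2). For special norms, such as the 1-norm and the nuclear norm, this follows from Khintchine-type inequalities. For general norms, the best published estimate known to us comes from Pisier's (1980) bound on the Rademacher projection, and it has $\ln 2n$ in place of $(\ln 2n)^{1/q}$. That estimate leads to $N$ of order $\log^q n$ and hence only to a quasi-polynomial method. Pisier's bound on the projection is sharp among all normed spaces (Bourgain, 1984), so cotype has to be used in a different way.

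Section 2 contains the definitions and the model of computation. Inequality (3) is proved in Section 3. The method is described and analysed in Section 4, and the lower bounds are given in Section 5. Section 6 contains concluding comments.

## 2. Cotype, functions on the cube and oracles

All spaces are real. Put $\Omega_N=\{-1,1\}^N$ and let $\sigma$ be uniformly distributed on $\Omega_N$. Let $2\le q<\infty$ and $C\ge1$. A normed space $X$ has *cotype $q$ with constant $C$* if

$$\Big(\sum_{i=1}^N\|x_i\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_{i=1}^N\sigma_ix_i\Big\| \tag{4}$$

for all $N$ and all $x_1,\dots,x_N\in X$. By Kahane's inequality, using another moment on the right changes only the constant. The space has *finite cotype* if (4) holds for some $q$ and $C$. From (4) we get

$$N^{1/q}\cdot\frac1N\sum_{i=1}^N\|x_i\|\le C\,\mathbb E\Big\|\sum_{i=1}^N\sigma_ix_i\Big\|. \tag{5}$$

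For $1\le r<\infty$, the $r$-norms and the Schatten $r$-norms have cotype $\max\{r,2\}$ with constants independent of the dimension (see Hytönen et al., 2017). By Minkowski's inequality, a sum of any number of norms satisfying (4) again satisfies (4).

We use the theorem of Maurey and Pisier (1976): *if a Banach space does not have finite cotype, then for every $n$ and every $\Delta>1$ it has an $n$-dimensional subspace on which, in suitable coordinates, $\|x\|_\infty\le\|x\|\le\Delta\|x\|_\infty$.*

Every function $F:\Omega_N\to X$ has an expansion

$$F(\sigma)=\sum_{A\subset\{1,\dots,N\}}\widehat F(A)\sigma^A,\qquad \sigma^A=\prod_{i\in A}\sigma_i,\qquad \widehat F(A)=\mathbb E\,\sigma^AF(\sigma).$$

Let $F_t$ be the sum of the terms with $|A|=t$. For a real number $d>0$, we say that $F$ has *degree at most $d$* if $F_t=0$ for all $t>d$. We write

$$\|F\|_{L_1}=\mathbb E\|F\|,\qquad \|F\|_{L_2}=(\mathbb E\|F\|^2)^{1/2},\qquad w_t(F)=\binom Nt^{-1}\sum_{|A|=t}\|\widehat F(A)\|.$$

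Clearly $\|\widehat F(A)\|\le\|F\|_{L_1}$. For $\rho\in[-1,1]$, the function $T_\rho F=\sum_t\rho^tF_t$ is the average of $F(\xi_1\sigma_1,\dots,\xi_N\sigma_N)$ over independent signs $\xi_i$ with mean $\rho$. Hence $\|T_\rho F\|_{L_1}\le\|F\|_{L_1}$.

The next estimate is standard (compare Eskenazis and Ivanisvili, 2020).

LEMMA 2.1. *If $F$ has degree at most $d$, then $\|F_t\|_{L_1}\le(ed/t)^t\|F\|_{L_1}$ for $t\ge1$.*

*Proof.* Let $\|F\|_{L_1}=1$ and let $\ell$ be a linear functional of norm one on $L_1(\Omega_N;X)$. The polynomial $P(\rho)=\ell(T_\rho F)$ has degree at most $d$ and is bounded by 1 on $[-1,1]$. Bernstein's estimate on ellipses with foci $\pm1$ gives $|P(z)|\le(u+\sqrt{1+u^2})^d\le e^{du}$ for $|z|=u$. Apply Cauchy's inequality with $u=t/d$. □

We now fix the model of computation. An *operation* is an arithmetic operation or comparison with real numbers, an evaluation of the norm, or the drawing of a uniform random number.

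The set $S$ is accessed through a deterministic oracle. A *Weber oracle of accuracy $\delta$* assigns to a finite list $c_0,\dots,c_j\in\mathbb R^n$ a point $W(c_0,\dots,c_j)\in S$ at which $\sum_i\|x-c_i\|$ is at most $1+\delta$ times its minimum over $S$. This is a convex problem. Under the usual assumptions on the presentation of $S$ and of the norm, it can be solved by the ellipsoid method (Grötschel et al., 1988).

For the lower bounds we allow the stronger *convex oracle*, which returns an exact minimizer over $S$ of any finite convex function. It can simulate Weber, membership and separation oracles.

A *$\vartheta$-approximation algorithm* must, for every $S$ and every valid oracle, return with probability at least $3/4$ a point $x\in S^p$ with $f(x)\le\vartheta f_*$.

## 3. An inequality for first-order coefficients

In this section $X$ has cotype $q$ with constant $C$, and all functions take values in $X$. The first lemma uses the familiar iteration of (5) over blocks of variables (see Carando et al., 2020, for cotype inequalities for polynomials).

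LEMMA 3.1. *If $F$ is defined on $\Omega_N$ and has degree at most $d$, then for $1\le t\le N$*

$$w_t(F)\le\Big(2eC\,\frac dt\Big(\frac tN\Big)^{1/q}\Big)^t\|F\|_{L_1}.$$

*Proof.* Take disjoint sets $B_1,\dots,B_t$ of size $b=\lfloor N/t\rfloor\ge N/(2t)$. Let $P$ be the sum of the terms $\widehat F(A)\sigma^A$ over the $b^t$ sets $A$ that consist of one element from each $B_l$.

To obtain $P$ from $F_t$, multiply the variables in $B_l$ by an independent uniform sign $\xi_l$, multiply the result by $\xi_1\cdots\xi_t$, and average. Therefore $\|P\|_{L_1}\le\|F_t\|_{L_1}$.

Applying (5) in each block in turn shows that the mean of $\|\widehat F(A)\|$ over these sets is at most $(Cb^{-1/q})^t\|P\|_{L_1}$. Now use Lemma 2.1 and average over the choice of the blocks. □

For a set $B$ of indices put

$$O_BF=\sum_{A\subset B,\ |A|\text{ odd}}\widehat F(A)\sigma^A.$$

The next lemma allows a whole block to be treated as one variable.

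LEMMA 3.2. *Suppose that $w_1(\Psi)\le\eta\|\Psi\|_{L_1}$ for all functions $\Psi$ on $\Omega_v$ of degree at most $d$. If $F$ has degree at most $d$ and $B_1,\dots,B_v$ are disjoint, possibly empty, sets of its indices, then*

$$\frac1v\sum_{l=1}^v\|O_{B_l}F\|_{L_1}\le\eta\|F\|_{L_1}.$$

*Proof.* For $\xi\in\Omega_v$, let $\Psi_\sigma(\xi)$ be the value of $F$ at the point obtained from $\sigma$ by multiplying the coordinates in each $B_l$ by $\xi_l$. Then $\Psi_\sigma$ has degree at most $d$, and $\mathbb E_\sigma\|\Psi_\sigma\|_{L_1}=\|F\|_{L_1}$.

The average of $\widehat{\Psi_\sigma}(\{l\})$ over the coordinates of $\sigma$ outside $B_l$ equals $O_{B_l}F(\sigma)$. Thus $\|O_{B_l}F\|_{L_1}\le\mathbb E_\sigma\|\widehat{\Psi_\sigma}(\{l\})\|$. Average over $l$ and apply the hypothesis. □

Lemma 3.1 shows that $w_1$ is small when $N$ is much larger than $d^q$. We need the same conclusion as soon as $N$ is much larger than $d$.

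The argument runs as follows. By cotype, a large value of $w_1$ forces either a much larger value when blocks are treated as single variables, or sizeable coefficients of some fixed higher order $j$. The latter become first-order coefficients when products of $j$ variables are taken as the new variables. After a truncation, this substitution *increases* the ratio of the number of variables to the degree. Neither alternative is possible for a function that is nearly extremal and has $N/d$ large.

PROPOSITION 3.1. *Put $\alpha=1/(2q)$. There is $M=M(q,C)\ge1$ such that every function $F$ on $\Omega_N$ of degree at most $d$ satisfies*

$$w_1(F)\le M(d/N)^\alpha\|F\|_{L_1}. \tag{6}$$

*Proof.* Fix $N_0$, and let $M_0$ be the least constant for which (6) holds for all $N\le N_0$ and all real $d>0$. Functions of degree less than 1 are constant, so $M_0\le N_0^\alpha<\infty$. We shall bound $M_0$ independently of $N_0$.

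Put $r=\lceil16q\rceil$. Choose an integer $k\ge r$, and then a number $\lambda_0\ge\max\{k,(2eC)^{4q}\}$, such that

$$eCr\,k^{-1/q}(2k)^\alpha\le\tfrac14,\qquad 2^{k+2}eCr\,\lambda_0^{-\alpha^2}\le\tfrac14. \tag{7}$$

These numbers depend only on $q$ and $C$.

Let $F$ have $N\le N_0$ variables and degree at most $d$, where $d\ge1$, and let $\|F\|_{L_1}=1$. Put $\lambda=N/d$. If $\lambda<\lambda_0$, then $\lambda^\alpha w_1(F)\le\lambda_0^\alpha$. Assume from now on that $\lambda\ge\lambda_0$. In particular, $N\ge k$.

*Step 1. Coefficients of high order.* If $d\lambda^{-\alpha}\le t\le d$, then $(d/t)(t/N)^{1/q}\le\lambda^\alpha\lambda^{-2\alpha}$. Also $2eC\le\lambda^{\alpha/2}$, and $w_t(F)=0$ for $t>d$. Lemma 3.1 therefore gives

$$w_t(F)\le\lambda^{-\alpha t/2}\qquad\text{for } d\lambda^{-\alpha}\le t\le N. \tag{8}$$

*Step 2. Coefficients of order $j$, where $r\le j\le k$.* Put $v=\lfloor N/j\rfloor\ge N/(2j)$ and choose disjoint $j$-element sets $B_1,\dots,B_v$ uniformly at random. Define on $\Omega_v$ the function

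$$\Phi(\xi)=\mathbb E\big[F(\sigma)\mid\sigma^{B_l}=\xi_l,\ l=1,\dots,v\big]=\sum_{I\subset\{1,\dots,v\}}\widehat F\Big(\bigcup_{l\in I}B_l\Big)\xi^I.$$

We have $\|\Phi\|_{L_1}\le1$, and the expectation of $w_1(\Phi)$ over the blocks is $w_j(F)$. Put

$$h=\frac{d\lambda^{-\alpha}}j,\qquad Z=\sum_{|I|>h}\|\widehat\Phi(I)\|.$$

For an integer $u$ with $h<u\le v$ we have

$$\binom vu\le(ev/h)^u\le(e\lambda^{1+\alpha})^u\le(e\lambda^2)^u.$$

Since $\alpha j/2\ge4$, inequality (8) gives $w_{ju}(F)\le\lambda^{-4u}$. Consequently

$$\mathbb EZ=\sum_{h<u\le v}\binom vu w_{ju}(F)\le\sum_{u\ge1}(e\lambda^{-2})^u\le\lambda^{-1}.$$

Deleting the terms with $|I|>h$ from $\Phi$ leaves a function of degree at most $h$ whose $L_1$ norm is at most $1+Z$. By the definition of $M_0$,

$$w_1(\Phi)\le M_0(h/v)^\alpha(1+Z)+Z.$$

Here $h/v\le2\lambda^{-1-\alpha}$. Taking expectations and using $\alpha+\alpha^2\le1$, we obtain

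$$w_j(F)\le(4M_0+1)\lambda^{-\alpha-\alpha^2}\qquad(r\le j\le k). \tag{9}$$

*Step 3. Coefficients of order one.* Let $B$ be a uniformly random set of $k$ indices. Lemma 3.2, applied to $\lfloor N/k\rfloor\ge N/(2k)$ random disjoint sets of this size, gives

$$\mathbb E_B\|O_BF\|_{L_1}\le M_0(2k/\lambda)^\alpha. \tag{10}$$

Delete the terms of order at least $r$ from $O_BF$, and apply Lemma 2.1 with $t=1$ to what remains. Together with (5), this yields

$$k^{1/q}\cdot\frac1k\sum_{i\in B}\|\widehat F(\{i\})\|\le eCr\Big(\|O_BF\|_{L_1}+\sum_{A\subset B,\ |A|\ge r}\|\widehat F(A)\|\Big).$$

Average over $B$ and insert (9) and (10). By (7),

$$\lambda^\alpha w_1(F)\le eCr\,k^{-1/q}\Big(M_0(2k)^\alpha+2^k(4M_0+1)\lambda^{-\alpha^2}\Big)\le\frac{M_0}2+\frac14.$$

We have shown that $M_0\le\max\{\lambda_0^\alpha,\,M_0/2+1/4\}$. As $M_0$ is finite, $M_0\le\lambda_0^\alpha$. □

The exponent $\alpha$ can now be raised to $1/q$.

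THEOREM 3.1. *There is $c=c(q,C)$ such that every function $F$ on $\Omega_N$ of degree at most $d$ satisfies*

$$\sum_{i=1}^N\|\widehat F(\{i\})\|^q\le c\,d\,\|F\|_{L_1}^q.$$

*Proof.* We may assume $d\ge1$. Fix $d$ and $N_0$. For an integer $v\ge1$, let $B$ contain each index independently with probability $1/v$, and put

$$F_t^B=\sum_{A\subset B,\ |A|=t}\widehat F(A)\sigma^A.$$

Let $\beta(v)$ be the least constant such that $\mathbb E_B\|F_1^B\|_{L_1}\le\beta(v)\|F\|_{L_1}$ for all $F$ of degree at most $d$ with at most $N_0$ variables. The triangle inequality gives $\beta(v)\le N_0/v$. Splitting $B$ at random into two parts gives $\beta(v)\le2\beta(2v)$.

We claim that

$$\mathbb E_B\|F_t^B\|_{L_1}\le(e\beta(v))^t\|F\|_{L_1}. \tag{11}$$

We use the usual random-partition argument for decoupling. Divide the indices into classes $V_1,\dots,V_t$. Let $R_l$ be the operator that retains the terms for which $A\cap V_l$ consists of exactly one index and this index lies in $B$. It does not increase the degree. Fixing the variables outside $V_l$, we see that

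$$\mathbb E_{B\cap V_l}\|R_lH\|_{L_1}\le\beta(v)\|H\|_{L_1}$$

for every $H$ of degree at most $d$. The sets $B\cap V_l$ are independent, so $\mathbb E_B\|R_1\cdots R_tF\|_{L_1}\le\beta(v)^t\|F\|_{L_1}$. If each index chooses its class uniformly and independently, the average of $R_1\cdots R_tF$ is $(t!/t^t)F_t^B$. Since $t^t/t!\le e^t$, (11) follows.

Next, distribute the indices uniformly and independently among $v$ blocks. Each block has the law of $B$. Lemma 3.2 and Proposition 3.1 show that

$$\mathbb E_B\|O_BF\|_{L_1}\le M(d/v)^\alpha\|F\|_{L_1}.$$

Since $F_1^B=O_BF-F_3^B-F_5^B-\cdots$, we obtain

$$\beta(v)\le M(d/v)^\alpha+\sum_{t\ge3}(e\beta(v))^t. \tag{12}$$

Put $v_0=\lceil d(100M)^{2q}\rceil$. Suppose that $v\ge v_0$ and $\beta(2v)\le1/40$. Then $\beta(v)\le1/20$, so each of the two terms on the right of (12) is at most $1/100$. Hence $\beta(v)\le1/40$. As $\beta(2^jv_0)\le1/40$ for large $j$, descending induction gives $\beta(v_0)\le1/40$.

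Finally, take $v=v_0$ and $\|F\|_{L_1}=1$, and put

$$Y=\sum_{i\in B}\|\widehat F(\{i\})\|^q,\qquad y=\mathbb EY.$$

By (4), $\mathbb EY^{1/q}\le C/40$. The variable $Y$ is a sum of independent variables with values in $[0,1]$, so its variance is at most $y$. If $y\ge8$, Chebyshev's inequality gives $\mathbb P(Y\ge y/2)\ge1/2$, and hence $y\le2(C/20)^q$. In all cases $y\le8C^q$. Therefore

$$\sum_i\|\widehat F(\{i\})\|^q=v_0y\le8C^qv_0,$$

and this bound does not depend on $N_0$. □

THEOREM 3.2. *There is $K=K(q,C)\ge1$ such that, if $\dim X=n$, inequality (3) holds for every $N$ and every $F:\Omega_N\to X$. Consequently, with $q'=q/(q-1)$, all $g_1,\dots,g_N\in X^*$ satisfy*

$$\mathbb E\Big\|\sum_i\sigma_ig_i\Big\|_{X^*}\le K(\ln2n)^{1/q}\Big(\sum_i\|g_i\|_{X^*}^{q'}\Big)^{1/q'}. \tag{13}$$

*Proof.* We pass from dimension to degree as in Pisier (1980). By John's theorem there is a Euclidean norm with $|x|\le\|x\|\le\sqrt n\,|x|$. Put $d=\lceil\log_22n\rceil\le3\ln2n$ and $G=\sum_{t\le d}2^{-t}F_t$. Parseval's identity for the Euclidean norm gives

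$$\|T_{1/2}F-G\|_{L_2}\le\sqrt n\,2^{-d}\|F\|_{L_2}\le\|F\|_{L_2}.$$

Thus $\|G\|_{L_1}\le2\|F\|_{L_2}$, while $\widehat G(\{i\})=\widehat F(\{i\})/2$. Theorem 3.1 applied to $G$ proves (3).

For (13), let $F(\sigma)$ be a unit vector at which $\sum_i\sigma_ig_i$ attains its norm. The left side of (13) then equals $\sum_ig_i(\widehat F(\{i\}))$. Apply Hölder's inequality and (3). □

REMARK 3.1. The factor $(\ln2n)^{1/q}$ has the right order for every $q$. Let $X=\ell_1^n$ with $n=2^N$, index its unit vectors by $\Omega_N$, and put $F(\sigma)=e_\sigma$. Then $\|F\|_{L_2}=1$ and $\|\widehat F(\{i\})\|=1$ for all $i$, so the left side of (3) equals $(\log_2n)^{1/q}$.

## 4. A method of averaged Weber points

Let the norm in (1) have cotype $q$ with constant $C$, and let $0<\varepsilon\le1$. Put

$$\delta=\frac\varepsilon{12},\qquad N=\big\lceil(12K/\delta)^q\ln2n\big\rceil, \tag{14}$$

where $K$ is the constant of Theorem 3.2. Then $N\ge4/\delta$, and (3) implies

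$$w_1(F)\le\frac\delta{12}\|F\|_{L_2}\qquad\text{for all }F:\Omega_N\to\mathbb R^n. \tag{15}$$

Let $W$ be a Weber oracle of accuracy $\delta$. The *averaged Weber point* of a list of $N$ points is

$$\overline W(c_0,\dots,c_{N-1})=2^{-(N-1)}\sum_{J\subset\{1,\dots,N-1\}}W\big(c_0,(c_j)_{j\in J}\big). \tag{16}$$

It belongs to $S$, because $S$ is convex.

In high-dimensional convex problems a single empirical minimizer can be a poor estimate (Feldman, 2016), and this is the reason for averaging. Averaging over subsamples is Breiman's (1996) bagging, whose stabilizing effect was studied by Soloff et al. (2024). The next lemma combines (15) with the standard leave-one-out argument (see Bousquet and Elisseeff, 2002).

LEMMA 4.1. *Let $\nu$ be a finitely supported probability measure on $\mathbb R^n$. Put $\varphi(x)=\int\|x-c\|\,d\nu(c)$ and $\varphi_*=\min_S\varphi$. If $c_0,\dots,c_{N-1}$ are independent with law $\nu$, then with probability at least $1/2$*

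$$\varphi\big(\overline W(c_0,\dots,c_{N-1})\big)\le(1+6\delta)\varphi_*.$$

*Proof.* Draw one more independent point $c_N$. Let $x^*$ minimize $\varphi$ on $S$, and put

$$r_j=\|x^*-c_j\|,\qquad \bar r=\frac1{N+1}\sum_{j=0}^Nr_j.$$

Each of these variables has mean $\varphi_*$. For $\sigma\in\Omega_N$ let

$$J=\{j:\sigma_j=1\},\qquad y(\sigma)=W\big(c_0,(c_j)_{j\in J}\big),\qquad F(\sigma)=y(\sigma)-x^*.$$

By the definition of $W$,

$$\sum_{j\in J\cup\{0\}}\|y(\sigma)-c_j\|\le(1+\delta)\sum_{j\in J\cup\{0\}}r_j. \tag{17}$$

The triangle inequality then gives $(|J|+1)\|F(\sigma)\|\le(2+\delta)(N+1)\bar r$. Moreover,

$$\mathbb E_\sigma\frac1{(|J|+1)^2}\le\mathbb E_\sigma\frac2{(|J|+1)(|J|+2)}\le\frac8{(N+1)(N+2)}.$$

Hence $\|F\|_{L_2}\le\sqrt8(2+\delta)\bar r\le6\bar r$, and (15) gives $2w_1(F)\le\delta\bar r$.

For $i=1,\dots,N$ put $y_i^\pm=\mathbb E_\sigma[y(\sigma)\mid\sigma_i=\pm1]$. By convexity and (17),

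$$\sum_{i=1}^N\|y_i^+-c_i\|\le2\,\mathbb E_\sigma\sum_{i\in J}\|y(\sigma)-c_i\|\le(1+\delta)\Big(2r_0+\sum_{i=1}^Nr_i\Big).$$

Since $y_i^+-y_i^-=2\widehat F(\{i\})$, it follows that

$$\frac1N\sum_{i=1}^N\|y_i^--c_i\|\le\frac{1+\delta}N\Big(2r_0+\sum_{i=1}^Nr_i\Big)+\delta\bar r. \tag{18}$$

The point $y_i^-$ is the averaged Weber point of the list $c_0,\dots,c_N$ with $c_i$ removed. It is independent of $c_i$ and has the law of $\overline W(c_0,\dots,c_{N-1})$. Taking expectations in (18), we get

$$\mathbb E\varphi(\overline W)\le\big((1+\delta)(1+2/N)+\delta\big)\varphi_*\le(1+3\delta)\varphi_*.$$

Markov's inequality for the nonnegative variable $\varphi(\overline W)-\varphi_*$ completes the proof. □

An optimal cluster may contain only a tiny fraction of the data. To sample from it we use the device of Bhattacharya et al. (2018): points are drawn according to their distances from a rough solution, and the centres of that solution stand in for the points close to them.

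The method is as follows.

1. Among the $m^p$ collections of $p$ data points, find one, $(b_1,\dots,b_p)$, with the least value of $f$. The constraint $S$ is ignored in this step. Put $u_i=\min_l\|a_i-b_l\|$ and $U=\sum_iu_i$.

2. Let $\mu$ be the probability measure that puts mass $u_i/(2U)$ at each $a_i$ and, in addition, mass $1/(2p)$ at each $b_l$. If $U=0$, put mass $1/p$ at each $b_l$ instead.

3. Put $\Lambda=2p/\delta$ and $L=\lceil2\Lambda^N\ln4p\rceil$. In each of $L$ independent trials, draw $N$ independent points from $\mu$ and compute their averaged Weber point (16).

4. Among the $L^p$ collections of $p$ points found in step 3, return one with the least value of $f$.

THEOREM 4.1. *Let the norm have cotype $q$ with constant $C$, and let $0<\varepsilon\le1$. With probability at least $3/4$, the method returns $x\in S^p$ with $f(x)\le(1+\varepsilon)f_*$. There is $c=c(q,C)$ such that, with*

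$$\kappa=c\,\varepsilon^{-q}\ln(2p/\varepsilon),$$

*the method makes at most $(2n)^\kappa$ calls to a Weber oracle of accuracy $\varepsilon/12$ and performs $O\big(pnm\,(m^p+(2n)^{p\kappa})\big)$ operations. Both numbers are polynomial in $m$ and $n$ for fixed $p,\varepsilon,q,C$.*

*Proof.* Fix an optimal solution $(x_1^*,\dots,x_p^*)$. Divide the indices of the data into clusters $I_1,\dots,I_p$ according to the nearest centre. Replacing the centre of each nonempty cluster by the closest data point of that cluster at most doubles every distance. Hence $U\le2f_*$.

Consider a nonempty cluster $I=I_l$. For $i\in I$ put $a_i'=a_i$ if $u_i>\delta U/(p|I|)$. Otherwise let $a_i'$ be a point among $b_1,\dots,b_p$ nearest to $a_i$. Then

$$\sum_{i\in I}\|a_i-a_i'\|\le\delta U/p. \tag{19}$$

Let $\nu$ put mass $1/|I|$ at $a_i'$ for each $i\in I$. We claim that $\nu\le\Lambda\mu$. An index of the first kind contributes the mass $1/|I|<\Lambda u_i/(2U)$ at $a_i$. The indices of the second kind together contribute at most $1\le\Lambda/(2p)$ at any $b_j$. This proves the claim, including the case $U=0$, in which all indices are of the second kind.

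It follows that $\nu^{\otimes N}\le\Lambda^N\mu^{\otimes N}$. Apply Lemma 4.1 to $\nu$. With probability at least $\Lambda^{-N}/2$, a given trial produces a point $z\in S$ such that

$$\sum_{i\in I}\|z-a_i'\|\le(1+6\delta)\sum_{i\in I}\|x_l^*-a_i'\|.$$

By (19), such a point satisfies

$$\sum_{i\in I}\|z-a_i\|\le(1+6\delta)\sum_{i\in I}\|x_l^*-a_i\|+(2+6\delta)\frac{\delta U}p. \tag{20}$$

The probability that no trial produces such a point is at most $\exp(-L\Lambda^{-N}/2)\le1/(4p)$. So with probability at least $3/4$ one is found for every nonempty cluster. Summing (20) over the clusters, we see that step 4 then returns a value of at most

$$(1+6\delta)f_*+2\delta(2+6\delta)f_*\le(1+12\delta)f_*=(1+\varepsilon)f_*.$$

The number of oracle calls is $2^{N-1}L$. By (14), $2^NNL\le(2n)^\kappa$ for a suitable $c$. Steps 1 and 4 evaluate $f$ at $m^p$ and $L^p$ points, and each evaluation takes $O(pnm)$ operations. Steps 2 and 3 take $O((m+n)2^NNL)$ operations. □

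REMARK 4.1. Theorem 4.1 provides a global counterpart of the local truncation of Demyanov et al. (2002). Keep in (2) only one nearest-centre assignment for each of the $L^p$ collections in step 4. The resulting function majorizes $f$ and has at most $(2n)^{p\kappa}$ convex pieces, however large $m$ is. With probability at least $3/4$, each of its global minimizers on $S^p$ solves (1) within the factor $1+\varepsilon$.

## 5. Lower bounds

In this section $p=2$. The algorithm knows the norm and the data, its computation is unrestricted, and it learns about $S$ through a convex oracle. We hide a pair of opposite points of $S$ in a random direction, as is done in oracle lower bounds for the diameter of a convex body (Brieden et al., 2001). The Euclidean norm and inner product on $\mathbb R^m$ are denoted by $|\cdot|$ and $(\cdot,\cdot)$.

LEMMA 5.1. *Let $D=-D\subset\mathbb R^n$ be compact and convex, and let $Q:\mathbb R^n\to\mathbb R^m$ be linear. Let $0<\theta<\beta$, $\Delta\ge1$ and $0<\gamma<1/2$. Suppose that*

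$$\beta-(Qx)_i\le\|x-a_i\|\le\Delta\big(\beta-(Qx)_i\big)\qquad(x\in D,\ i=1,\dots,m),$$

*and that for each $\sigma\in\Omega_m$ there is $x_\sigma\in D$ with $Qx_\sigma=\theta\sigma$. If*

$$\vartheta<\frac{\beta-2\gamma\theta}{\Delta(\beta-\theta)},$$

*then every $\vartheta$-approximation algorithm makes at least $\frac38e^{\gamma^2m/2}-2$ oracle calls in the worst case.*

*Proof.* Put $\rho=\gamma\theta\sqrt m$ and

$$S_0=\{x\in D:|Qx|\le\rho\},\qquad S_\sigma=\operatorname{co}\big(S_0\cup\{x_\sigma,-x_\sigma\}\big).$$

On $S_0$ we have $\sum_i|(Qx)_i|\le\gamma\theta m$, so $f\ge m(\beta-2\gamma\theta)$ on $S_0^2$. On the other hand, $f(x_\sigma,-x_\sigma)\le\Delta m(\beta-\theta)$. Thus no point of $S_0^2$ is a $\vartheta$-approximate solution for the set $S_\sigma$.

Let $y$ minimize a convex function $\psi$ on $S_0$, and suppose that

$$|(Qy,\theta\sigma)|<\rho^2. \tag{21}$$

We claim that $y$ also minimizes $\psi$ on $S_\sigma$. Every $x\in S_\sigma\setminus S_0$ satisfies $(Qy,Qx)<\rho^2$. Therefore $y+t(x-y)\in S_0$ for small $t>0$. This is clear if $|Qy|<\rho$, and otherwise $|Qy+tQ(x-y)|^2$ has a negative derivative at $t=0$. Convexity now gives $\psi(x)\ge\psi(y)$, which proves the claim.

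For a fixed $y\in S_0$ and a random $\sigma$, Hoeffding's inequality shows that (21) fails with probability at most $2e^{-\gamma^2m/2}$.

Fix an oracle for $S_0$. For $S_\sigma$ use an oracle that gives the same answer whenever that answer is valid. Consider an algorithm making at most $R$ calls, fix its random choices, and run it on $S_0$. Let $(x_1,x_2)$ be its output. Add two further calls, for the functions $\|\cdot-x_1\|$ and $\|\cdot-x_2\|$.

Suppose that all the answers satisfy (21). Then the run on $S_\sigma$ is the same as on $S_0$. The two added calls show that $x_l\in S_\sigma$ only if $x_l\in S_0$. So the algorithm fails on $S_\sigma$. Averaging over $\sigma$ and the random choices gives $3/4\le2(R+2)e^{-\gamma^2m/2}$. □

THEOREM 5.1. *Let $E$ be a Banach space. Consider problem (1) in the finite-dimensional subspaces of $E$, where $n$ is the dimension of the subspace and $S$ is given by a convex oracle. The following statements are equivalent.*

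*(a) $E$ has finite cotype.*

*(b) For every fixed $p$ and $\varepsilon>0$ there is a $(1+\varepsilon)$-approximation algorithm whose numbers of oracle calls and operations are polynomial in $m$ and $n$.*

*(c) For some $\vartheta<2$ there is a $\vartheta$-approximation algorithm for $p=2$ and $m=n$ that makes $e^{o(n)}$ oracle calls.*

*Proof.* Theorem 4.1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails, and let $\vartheta<2$. Choose $\gamma\in(0,1/2)$ and $\Delta>1$ with $(2-2\gamma)/\Delta>\vartheta$. For each $n$ take the subspace given by the Maurey–Pisier theorem. Put $D=[-1,1]^n$ and $a_i=2e_i$, and let $Q$ be the identity.

On $D$ we have $\|x-a_i\|_\infty=2-x_i$. Lemma 5.1 applies with $\beta=2$ and $\theta=1$, and shows that $\frac38e^{\gamma^2n/2}-2$ calls are needed. Thus (c) fails. □

The degree of the polynomial in Theorem 4.1 has to grow with the accuracy, at a rate determined by the cotype.

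THEOREM 5.2. *For each $q\in[2,\infty)$ there is $C$ with the following property. Let $0<\varepsilon\le1/6$ and $b=\lfloor(6\varepsilon)^{-q}\rfloor$. For infinitely many $n$ there are a norm on $\mathbb R^n$ of cotype $q$ with constant $C$, and $m\le n$ data points, for which every $(1+\varepsilon)$-approximation algorithm with $p=2$ makes at least $\frac38n^{b/64}-2$ calls to the convex oracle in the worst case.*

*Proof.* Take an integer $k$ with $2^k\ge2b$, and put $m=bk$. Let $X_0$ consist of the vectors $x=(x^1,\dots,x^b)$ with $x^j\in\mathbb R^{\Omega_k}$, and give it the norm

$$\|x\|_0=\Big(\sum_{j=1}^b\|x^j\|_1^q\Big)^{1/q}.$$

Define $Q:X_0\to(\mathbb R^k)^b=\mathbb R^m$ by sending, in each block, the unit vector $e_\xi$ to $\xi\in\Omega_k$. Then $\|Qx\|_\infty\le\|x\|_0$.

On $X_0\times\mathbb R^m$ put

$$\|(x,t)\|=\max\big\{\|x\|_0+|t|,\ \|Qx+3t\|_\infty\big\}.$$

This norm lies between $\|x\|_0+|t|$ and three times that quantity. The spaces $\ell_q(\ell_1)$ and $\ell_2$ have cotype $q$, so the norm has cotype $q$ with a constant depending only on $q$. The dimension is $n=b(2^k+k)\le4^k$.

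Let $D=\{(x,0):\|x\|_0\le1\}$ and $a_i=(0,e_i)$, and extend $Q$ by $Q(x,t)=Qx$. On $D$ the distance to $a_i$ equals $3-(Qx)_i$.

Put $\theta=b^{-1/q}\ge6\varepsilon$. For $\sigma=(\sigma^1,\dots,\sigma^b)\in\Omega_m$, the vector $\theta(e_{\sigma^1},\dots,e_{\sigma^b})$ has norm 1 in $X_0$ and is mapped by $Q$ to $\theta\sigma$. Moreover,

$$\frac{3-\theta/2}{3-\theta}>1+\frac\theta6\ge1+\varepsilon.$$

Lemma 5.1 applies with $\beta=3$, $\Delta=1$ and $\gamma=1/4$. It remains to note that $\gamma^2m/2=bk/32\ge(b/64)\ln n$. □

## 6. Conclusions

For a fixed number of centres, finite cotype of the norm suffices for a randomized polynomial approximation scheme for problem (1), given a solver for the convex one-centre problem. When the constraint set is given by an oracle, finite cotype is also necessary, in the sense of Theorem 5.1. By the Maurey–Pisier theorem, the only obstruction is therefore the presence of large subspaces on which the norm is close to the max-norm. Of the three norms compared by Demyanov et al. (2002), the 1-norm and the 2-norm lie on the polynomial side and the max-norm lies on the exponential side.

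These are statements about worst-case complexity. The constants obtained in Section 3 are very large, and no practical efficiency is claimed for the method. The lower bounds rely on the constraint set being given by an oracle. For two centres, a factor of order $\log(1/\varepsilon)$ remains between the exponents in Theorems 4.1 and 5.2.
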